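# Cheeger Inequalities with Exponents 2, 3/2 and 1 from Johnson and Kneser Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary node labels can often be recovered from noisy edge observations by convex relaxation. Bello, Ke and Honorio explained the advantage of degree-4 sum-of-squares (SoS) over the basic semidefinite program through its dual variables. These put signed weights on the Johnson and Kneser graphs, and so raise the algebraic connectivity of a lifted graph. We ask how high the weights can raise it, and which of the two graphs is responsible. For an $n$-node graph with Cheeger constant $\phi$ and maximum degree $\Delta$, the worst-case answer is $\Delta(\phi/\Delta)^{\alpha}$, up to a factor $O(\sqrt{\log n})$. The exponent is $\alpha=2$ for Johnson weights, $\alpha=3/2$ for Kneser weights, and $\alpha=1$ for both. Johnson weights alone never help, while on regular graphs Kneser weights alone already give exponent $1$. Our main tool is a flow comparison theorem that does not depend on path lengths. We also show that the underlying pair-indexed relaxation is not equivalent to degree-4 SoS, but reproduces its cut comparisons up to a universal constant.

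## 1 Introduction

Many inference tasks ask for a labeling $y^*\in\{\pm1\}^n$ of the nodes of a graph $G$, given a possibly flipped observation $X_{ij}$ of $y_i^*y_j^*$ on each edge (Abbe et al., 2014; Globerson et al., 2015). Maximum likelihood estimation maximizes $y^\top Xy$ over the hypercube. Its basic semidefinite programming (SDP) relaxation is exact when a certain signed Laplacian has positive algebraic connectivity. Guarantees then usually pass through Cheeger's inequality, which bounds the algebraic connectivity of $G$ from below by $\phi^2/(2\Delta)$. The square is costly on grids and other poor expanders.

Bello, Ke and Honorio (2021) studied a degree-4 relaxation whose matrix variable is indexed by pairs of nodes. Its dual starts from the *level-2 graph* of $G$ and adds zero-sum weights on the Johnson and Kneser graphs. They showed on five nodes that these weights can raise the algebraic connectivity, from $-0.24$ to $0.95$. They also found that Kneser weights alone reach $0.9368$ on that instance. Their general lower bound depends on the unknown weights, so it does not say how large the gain can be. This suggests our question.

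> *How large can the best Johnson and Kneser weights make the algebraic connectivity, and what can each family do without the other?*

The closest earlier work concerns triangle inequalities, which degree-4 SoS implies (see O'Donnell and Zhou, 2013). Adding them to the SDP approximates $\phi$ within $O(\sqrt{\log n})$ (Arora, Rao and Vazirani, 2009) and solves sufficiently stable Max-Cut instances exactly (Makarychev et al., 2014). They also let flows certify the optimality of a cut, through the cycle inequalities of Barahona and Mahjoub (1986). These results do not answer our question. We will see that the pair-indexed relaxation can be weaker than the basic SDP, and that the Kneser constraints alone allow unbounded violations of the triangle inequality along a path.

A second line of work compares Laplacians of level-2 graphs without added weights, in the language of exclusion processes (Diaconis and Saloff-Coste, 1993; Alon and Kozma, 2020; Hermon et al., 2026). Any such comparison implies the same comparison for the base graphs, so it cannot remove the square.

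**Contributions.** We determine the exponent in Cheeger's inequality for each choice of weights. Below, $\kappa$ is the ratio of the maximum to the minimum degree, and constants are omitted.

| Weights allowed | Lower bound on the best algebraic connectivity | Exponent of $\phi/\Delta$ |
|---|---|---|
| Johnson | $\phi^2/\Delta$ | $2$ |
| Kneser | $\phi/\sqrt{\kappa\log n}\ \ge\ \phi^{3/2}/\sqrt{\Delta\log n}$ | $3/2$ |
| Both | $\phi/\sqrt{\log n}$ | $1$ |

One family of unweighted graphs attains all three exponents. The main step is Theorem 1: Kneser weights turn any multicommodity flow into a Laplacian inequality at cost $O(\sqrt\kappa)$, however long its paths are. The factor $\sqrt{\log n}$ comes from the expander flows of Arora, Rao and Vazirani, and we do not improve it.

We also show that the third row is, up to constants, the full degree-4 SoS estimate of $\phi$. Finally, we give graphs on which, at constant noise, the Kneser constraints alone achieve exact recovery while the SDP and the Johnson constraints fail.

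## 2 Preliminaries

Graphs have node set $[n]$ with $n\ge4$. They have nonnegative edge weights unless they are called *signed*. Sums and multiples of graphs are taken weight by weight. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

For a graph $G$ with weights $w_{ij}$, let $L_G$ be its Laplacian and $\Delta(G)$ its maximum weighted degree. Let $\kappa(G)$ be the ratio of its maximum to its minimum weighted degree. Its Cheeger constant is
$$\phi(G)=\min_{0<|U|\le n/2}\frac{w(\partial U)}{|U|}.$$
For a symmetric matrix $M$ with $M\mathbf 1=0$, put $\lambda(M)=\min_{0\ne x\perp\mathbf 1}x^\top Mx/x^\top x$. The algebraic connectivity of a possibly signed graph is $\lambda(G)=\lambda(L_G)$.

The *level-2 graph* of $G$ has node set $\binom{[n]}2$. It joins $\{i,k\}$ to $\{j,k\}$ with weight $w_{ij}$, for all distinct $i,j,k$. We write $L_G^{(2)}$ for its Laplacian.

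**Problem definition.** Two distinct pairs $S,T$ are adjacent in the Johnson graph if they intersect, and in the Kneser graph if they are disjoint. Group the edges $\{S,T\}$ of these graphs into classes according to the symmetric difference $S\oplus T$. Following Bello, Ke and Honorio, we allow real edge weights that sum to zero on every class.

Let $\mathcal W_J$ and $\mathcal W_K$ be the linear spaces of Laplacians of such weightings of the Johnson and Kneser graphs. Let $\mathcal W_{JK}=\mathcal W_J+\mathcal W_K$. We study
$$\lambda_\bullet(G)=\sup_{M\in\mathcal W_\bullet}\lambda\big(L^{(2)}_G+M\big),\qquad \bullet\in\{J,K,JK\}.$$
They multiply $L_G^{(2)}$ by a positive scalar, which only rescales these quantities.

### 2.1 The Pair-Indexed Relaxation

Let $X$ be the observation on an unweighted graph $G$, and let $X^{(2)}$ be the weight matrix of the level-2 graph of $X$. The relaxation of Bello, Ke and Honorio is
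$$\max\ \frac{\langle X^{(2)},Y\rangle}{n-2}\quad\text{subject to}\quad Y\succeq0,\quad Y_{S,S}=1,\quad Y_{S,T}\text{ depends only on }S\oplus T.\tag{1}$$
The *$J$-relaxation* imposes the last constraint only on Johnson edges, and the *$K$-relaxation* only on Kneser edges. The *$JK$-relaxation* is (1) itself.

Write $y_S=\prod_{i\in S}y_i$. A relaxation achieves *exact recovery* if the ground truth $Y_{S,T}=y^*_Sy^*_T$ is its unique optimizer.

Let $G^+$ and $G^-$ consist of the correct and the corrupted edges, and let $\Gamma=G^+-G^-$. By the standard dual certificate, the ground truth is optimal for the basic SDP exactly when $\lambda(\Gamma)\ge0$.

### 2.2 Flows and Known Results

**Definition 1 (Routing).** A graph $H$ with weights $h_{ij}$ *routes in* $G$ if one can assign nonnegative flows to the simple paths of $G$ so that the paths between $i$ and $j$ carry $h_{ij}$ in total, and each edge carries at most its weight.

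We use three known results.

**Fact 1** (Cheeger's inequality; see Mohar, 1989). $\lambda(G)\ge\phi(G)^2/(2\Delta(G))$.

**Fact 2** (Caputo, Liggett and Richthammer, 2010). If $G$ has nonnegative weights, then $\lambda(L^{(2)}_G)=\lambda(G)$.

**Fact 3** (Expander flows; Arora, Rao and Vazirani, 2009; see also Arora, Hazan and Kale, 2010). For every connected $G$, there are $D\ge c\,\phi(G)/\sqrt{\log n}$ and a graph $H$ that routes in $G$, with $\Delta(H)\le D$ and $\phi(H)\ge cD$. By Fact 1, $\lambda(H)\ge c\,\phi(G)/\sqrt{\log n}$.

## 3 On the Connectivity Attainable with Johnson and Kneser Weights

We first replace the search for weights by a geometric problem. Proofs are given in Appendix A.

### 3.1 A Dual Description

**Definition 2 (Consistent configurations).** A *configuration* $v$ assigns a Euclidean vector $v_{ij}=v_{ji}$ to each pair $\{i,j\}$.

- It is *$J$-consistent* if $\|v_{ik}-v_{jk}\|$ does not depend on $k\notin\{i,j\}$.
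- It is *$K$-consistent* if $\|v_{ij}-v_{kl}\|=\|v_{ik}-v_{jl}\|$ for all distinct $i,j,k,l$.
- It is *$JK$-consistent* if both conditions hold.

With $\bar v$ the mean of the vectors, put
$$D_{ij}=\sum_{k\ne i,j}\|v_{ik}-v_{jk}\|^2,\qquad \mathcal E_G(v)=\sum_{i<j}w_{ij}D_{ij},\qquad \operatorname{Var}(v)=\sum_S\|v_S-\bar v\|^2 .$$

**Proposition 1.** *Let $\bullet\in\{J,K,JK\}$ and let $G$ be a signed graph.*

*(a) Some $M\in\mathcal W_\bullet$ satisfies $L^{(2)}_G+M\succeq0$ if and only if $\mathcal E_G(v)\ge0$ for every $\bullet$-consistent $v$.*

*(b) The supremum defining $\lambda_\bullet(G)$ is attained. It equals the infimum of $\mathcal E_G(v)/\operatorname{Var}(v)$ over nonconstant $\bullet$-consistent $v$.*

*(c) If $\lambda_\bullet(\Gamma)>0$, the $\bullet$-relaxation achieves exact recovery. If $\lambda_\bullet(\Gamma)<0$, the ground truth is not optimal for it.*

The Johnson case follows from the usual lifting of eigenvectors to the level-2 graph (see Dalfó et al., 2021).

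**Proposition 2.** *Every signed graph satisfies $\lambda_J(G)\le\lambda(G)$. Equality holds if the weights are nonnegative.*

Thus every gain over the basic SDP uses Kneser weights.

### 3.2 From Flows to Laplacian Inequalities

If $H$ routes in $G$ along paths of length at most $\ell$, the classical comparison argument gives $L_H\preceq\ell L_G$. The factor $\ell$ cannot be avoided in general. Our main technical result removes it on the level-2 graph.

**Theorem 1.** *Suppose that $G$ is connected and that $H$ routes in $G$.*

*(a) There is $M\in\mathcal W_{JK}$ with $L_H^{(2)}\preceq2L^{(2)}_G+M$.*

*(b) There is $M\in\mathcal W_{K}$ with $L_H^{(2)}\preceq C\sqrt{\kappa(G)}\,L^{(2)}_G+M$.*

The idea behind (b) is as follows. Fix an edge $\{a,b\}$. The Kneser constraints force triangles among the points $v_{ia}$ to be non-obtuse, up to an additive error. Along a path, this error is controlled by the step sizes and by the distances $\|v_{ia}-v_{ib}\|$. Adding the errors one step at a time would lose the whole gain. Instead we repeatedly discard every second point, which makes the errors decay geometrically.

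Theorem 1 gives recovery certificates that use no Johnson weights.

**Corollary 1.** *If $G^+$ is connected and $C\sqrt{\kappa(G^+)}\,G^-$ routes in $G^+$, the $K$-relaxation achieves exact recovery. In particular, it does so if $G$ is $k$-edge-connected and at most $ck/\sqrt{\kappa(G)}$ edges are corrupted.*

### 3.3 The Relation to the Full Degree-4 Relaxation

Proposition 1 of Bello, Ke and Honorio states that (1) is equivalent to degree-4 SoS. However, (1) has no row for the constant monomial, and this changes its value.

**Proposition 3.** *Let $X_{ij}=-1$ for all $i\ne j$. Then (1) has value at least $n(n-1)/(n-2)$. The basic SDP, and hence degree-4 SoS, has value at most $n$.*

For comparing cuts, the loss is only a constant factor. Put $c_G(y)=\sum_{i<j}w_{ij}(1-y_iy_j)$. Write $H\le_4G$ if $c_G-c_H$ agrees on $\{\pm1\}^n$ with a sum of squares of polynomials of degree at most two. The degree-4 SoS estimate of expansion is
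$$\phi_4(G)=\max\{\alpha:\ \tfrac\alpha nK_n\le_4G\}.$$

**Theorem 2.** *If $H\le_4G$, then $L_H^{(2)}\preceq67L_G^{(2)}+M$ for some $M\in\mathcal W_{JK}$. Conversely, if $L_H^{(2)}\preceq L_G^{(2)}+M$ for some $M\in\mathcal W_{JK}$, then $H\le_4G$. Consequently,*
$$\phi_4(G)/67\ \le\ \lambda_{JK}(G)\ \le\ 2\phi_4(G).$$

### 3.4 Three Cheeger-Type Inequalities

We can now answer the question of the introduction.

**Theorem 3.** *Let $G$ be connected, with Cheeger constant $\phi$, maximum degree $\Delta$ and degree ratio $\kappa$. Then $\lambda(G)=\lambda_J(G)\le\lambda_K(G)\le\lambda_{JK}(G)\le4\phi$, and*
$$\lambda_J(G)\ge\frac{\phi^2}{2\Delta},\qquad \lambda_K(G)\ge\frac{c\,\phi}{\sqrt{\kappa\log n}}\ge\frac{c\,\phi^{3/2}}{\sqrt{\Delta\log n}},\qquad \lambda_{JK}(G)\ge\frac{c\,\phi}{\sqrt{\log n}} .$$

**Remark 1.** If $G$ is planar, then $(c\phi/n)K_n$ routes in $G$ (Klein, Plotkin and Rao, 1993), and the same proof gives these bounds without logarithms. On the square grid with $n$ nodes, Kneser weights therefore raise the algebraic connectivity from $\Theta(1/n)$ to $\Theta(1/\sqrt n)$.

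**Remark 2.** The quantity $\lambda_{JK}$ is the value of an SDP of polynomial size. By the hardness result for uniform sparsest cut announced by OpenAI (2026), its factor $\sqrt{\log n}$ cannot be replaced by a constant unless $\mathrm P=\mathrm{NP}$. None of our proofs uses this.

## 4 Examples

The first example shows that all three exponents are optimal. Fix an integer $t\ge2$ and put $m=t^2$. The unweighted graph $G_m$ is built as follows.

- A set $A$ consists of layers $1,\dots,m$, each with $m$ nodes. Consecutive layers are completely joined.
- A set $B$ of $2m^4$ nodes carries a 3-regular expander, with algebraic connectivity at least an absolute constant.
- Each node of layer $1$ has $m$ neighbors in $B$. These $m^2$ neighbors are distinct and form a set $B_0$.

**Theorem 4.** *The graph $G_m$ has $\Delta=2m$, $\kappa=2m/3$ and $\phi=\Theta(1)$. Moreover,*
$$\lambda_J(G_m)=\Theta(1/m),\qquad\lambda_K(G_m)=\Theta(1/\sqrt m),\qquad\lambda_{JK}(G_m)=\Theta(1).$$

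Since $n=O(m^4)$, no exponent of $\phi/\Delta$ in Theorem 3 can be lowered, even at the price of more logarithms. The factor $\sqrt\kappa$ in Theorem 1 is optimal as well. The example also shows that Johnson weights, although useless alone, can give a polynomial gain when added to Kneser weights.

The second example concerns exact recovery. It is a thick ladder, of the kind used to separate edge connectivity from effective resistance (see Anari and Oveis Gharan, 2015). A *rail* has layers $0,\dots,k^4$ of $k$ nodes each, with consecutive layers completely joined. The graph $R_k$ consists of two rails and $k$ further edges, called *rungs*. For $q=1,\dots,k$, one rung joins a node of layer $qk^3$ in the first rail to a node of the same layer in the second.

**Proposition 4.** *There is $p_0>0$ with the following property. Fix $0<p\le p_0$ and corrupt each edge of $R_k$ independently with probability $p$. With probability tending to one as $k\to\infty$, the $K$-relaxation achieves exact recovery, while the ground truth is optimal for neither the basic SDP nor the $J$-relaxation.*

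## 5 Concluding Remarks

Kneser weights are necessary for any gain in algebraic connectivity. When the degrees are comparable, they come within $O(\sqrt{\log n})$ of the Cheeger constant without help. Johnson weights remove a further loss of order $\sqrt\kappa$ on irregular graphs. We do not know whether $\lambda_K$ and $\lambda_{JK}$ agree up to a constant factor on all regular graphs. Theorem 3 gives this only up to $O(\sqrt{\log n})$.

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Proposition 1

Let $Z$ be the Gram matrix of $v$. If $M$ is the Laplacian of weights $W$ on pairs, then
$$\langle M,Z\rangle=\sum_{\{S,T\}}W_{S,T}\|v_S-v_T\|^2.$$
Hence $\mathcal E_G(v)=\langle L_G^{(2)},Z\rangle$, and $v$ is $\bullet$-consistent exactly when $Z\perp\mathcal W_\bullet$. Also $\operatorname{Var}(v)=\langle\Pi,Z\rangle$, where $\Pi$ is the projection onto $\mathbf 1^\perp$.

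Every matrix in $\mathcal W_\bullet$ has trace zero. The cone $\{P+M:P\succeq0,\ M\in\mathcal W_\bullet\}$ is therefore closed, because along a convergent sequence the matrices $P$ have bounded trace. Its dual cone consists of the Gram matrices of $\bullet$-consistent configurations. Applying the bipolar theorem to $L_G^{(2)}$ gives (a). Applying it to $L_G^{(2)}-\alpha\Pi$ gives (b).

For (c), multiply row and column $S$ of $Y$ by $y_S^*$, which preserves the constraints. The relaxation then minimizes $\mathcal E_\Gamma(v)$ over $\bullet$-consistent configurations of unit vectors. The ground truth becomes the constant configuration. If $\lambda_\bullet(\Gamma)>0$, it is the unique minimizer by (b).

Conversely, suppose it is a minimizer. The identity matrix is strictly feasible. So SDP duality gives a diagonal $V$ and $M\in\mathcal W_\bullet$ such that $L_\Gamma^{(2)}+M+V$ is positive semidefinite and annihilates $\mathbf 1$. This forces $V=0$, and thus $\lambda_\bullet(\Gamma)\ge0$. ∎

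### A.2 Proof of Proposition 2

For $x\perp\mathbf 1$, the scalar configuration $v_{ij}=x_i+x_j$ is $J$-consistent. It has $\mathcal E_G(v)=(n-2)x^\top L_Gx$ and $\operatorname{Var}(v)=(n-2)\|x\|^2$. Proposition 1(b) gives $\lambda_J(G)\le\lambda(G)$. For nonnegative weights, taking $M=0$ and using Fact 2 gives the reverse inequality. ∎

### A.3 Proof of Theorem 1

By Proposition 1(a), it suffices to compare $\mathcal E_H(v)$ with $\mathcal E_G(v)$ for consistent $v$. Both parts use the classical quadrilateral inequality
$$\|z_0-z_2\|^2+\|z_1-z_3\|^2\le\|z_0-z_1\|^2+\|z_1-z_2\|^2+\|z_2-z_3\|^2+\|z_3-z_0\|^2.\tag{2}$$
Its two sides differ by $\|z_0-z_1+z_2-z_3\|^2$.

**Part (a).** Let $v$ be $JK$-consistent. Write $d_{ij}=\|v_{ik}-v_{jk}\|^2$, $d_{ii}=0$ and $d_{ijkl}=\|v_{ij}-v_{kl}\|^2$. The triangle $v_{ij},v_{ik},v_{jk}$ shows that $\sqrt d$ is a pseudometric on $[n]$.

In the tetrahedron $v_{ik},v_{jk},v_{jl},v_{il}$, opposite edges have equal squared lengths, namely $d_{ij}$, $d_{kl}$ and $d_{ijkl}$. By (2), each of these is at most the sum of the other two. Using this twice gives, for distinct indices,
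$$d_{ij}\le d_{kl}+d_{ijkl}\le d_{ik}+d_{kl}+d_{lj}.$$
So replacing three consecutive edges of a simple path by one never increases the sum of $d$. Repeating this leaves one or two edges, and $d_{ij}\le2(d_{ik}+d_{kj})$. Hence $d_{ij}\le2\sum_{e\in\gamma}d_e$ for every simple path $\gamma$ from $i$ to $j$. Since $D_{ij}=(n-2)d_{ij}$, summing over the flow gives $\mathcal E_H(v)\le2\mathcal E_G(v)$.

**Part (b).** Now let $v$ be only $K$-consistent. Fix distinct nodes $a,b$, and write $x_i=v_{ia}$ and $x_i'=v_{ib}$ for $i\notin\{a,b\}$. We need three lemmas.

**Lemma 1.** *Let $e_1,e_2,e_3$ be disjoint pairs that avoid $a$ and $b$. For each $q$, let $r_q$ be the diameter of the set $\{x_i,x_i':i\in e_q\}$, and let $p_q$ be a point of that set. Then*
$$\|p_1-p_3\|\le\sqrt{\|p_1-p_2\|^2+\|p_2-p_3\|^2}+3(r_1+r_2+r_3).\tag{3}$$

*Proof.* Translate so that $v_{ab}=0$. Consistency gives $\|v_{ij}\|=\|x_i-x_j'\|$ for distinct $i,j\notin\{a,b\}$. Thus $\|v_{e_q}\|\le r_q$. Also, if $i\in e_q$ and $j\in e_s$ with $q\ne s$, then $\|v_{ij}\|$ is within $r_q+r_s$ of $\|p_q-p_s\|$.

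Write $e_1=\{i,i'\}$, $e_2=\{j,j'\}$ and $e_3=\{k,k'\}$, and put
$$z_0=0,\qquad z_1=v_{jk'},\qquad z_2=v_{ki'},\qquad z_3=v_{ij'}.$$
Let $r=r_1+r_2+r_3$, and let $\ell_q$ be the length of the side opposite $p_q$ in the triangle $p_1p_2p_3$.

By consistency, $\|z_1-z_3\|=\|v_{ik'}-v_{jj'}\|$. Hence both $\|z_1-z_3\|$ and $\|z_0-z_2\|$ are within $r$ of $\ell_2$. By cyclic symmetry, the other two pairs of opposite edges of the tetrahedron are within $r$ of $\ell_1$ and of $\ell_3$. Inequality (2) now gives
$$\ell_2-r\le\sqrt{(\ell_1+r)^2+(\ell_3+r)^2}\le\sqrt{\ell_1^2+\ell_3^2}+\sqrt2\,r.\qquad∎$$

**Lemma 2.** *Let $p_1,\dots,p_m$ be Euclidean points and let $r_1,\dots,r_m\ge0$. Suppose that (3) holds for every increasing triple of indices. Put $\Sigma^2=\sum_q\|p_q-p_{q+1}\|^2$ and $R^2=\sum_qr_q^2$. Then $\|p_1-p_m\|\le\Sigma+80R$.*

*Proof.* We use induction on $m$. The error term in (3) is at most $3\sqrt3R$, so the claim holds for $m\le3$.

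For $m\ge4$, keep either the odd or the even indices, whichever have the smaller sum of $r_q^2$. The kept sequence has parameters $\Sigma'$ and $R'\le R/\sqrt2$. Let $f\in\{1,2\}$ and $g\in\{m-1,m\}$ be its first and last indices, so that $f<g$. Put $T^2=\|p_1-p_f\|^2+\|p_g-p_m\|^2$.

Apply (3) to $(1,f,m)$ if $f\ne1$, and to $(f,g,m)$ if $g\ne m$. For $\beta\ge0$, the map $s\mapsto\sqrt{\beta+s^2}$ is increasing and 1-Lipschitz on $[0,\infty)$. With the induction hypothesis, this gives
$$\|p_1-p_m\|\le\sqrt{T^2+\|p_f-p_g\|^2}+6\sqrt3R\le\sqrt{T^2+\Sigma'^2}+\Big(\frac{80}{\sqrt2}+6\sqrt3\Big)R .$$

Next apply (3) to $(q,q+1,q+2)$ for each two consecutive kept indices $q,q+2$. Each original step occurs exactly once, either in one of these triples or in $T$. The vector of errors $3(r_q+r_{q+1}+r_{q+2})$ has Euclidean norm at most $9R$. Minkowski's inequality gives $\sqrt{T^2+\Sigma'^2}\le\Sigma+9R$. Finally, $80/\sqrt2+6\sqrt3+9<80$. ∎

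**Lemma 3.** *Let $u_0,\dots,u_\ell$ be distinct nodes outside $\{a,b\}$. Put*
$$E=\sum_{s<\ell}\|x_{u_s}-x_{u_{s+1}}\|^2,\qquad F=\sum_{s\le \ell}\|x_{u_s}-x'_{u_s}\|^2.$$
*Then $\|x_{u_0}-x_{u_\ell}\|^2\le C(tE+F/t)$ for every integer $t\ge2$.*

*Proof.* If $\ell\le t$, this follows from Cauchy–Schwarz. Otherwise let $e_s=\{u_s,u_{s+1}\}$ and $p_s=x_{u_s}$ for $0\le s<\ell$, and define $r_s$ as in Lemma 1. Then
$$r_s\le\|x_{u_s}-x_{u_{s+1}}\|+\|x_{u_s}-x'_{u_s}\|+\|x_{u_{s+1}}-x'_{u_{s+1}}\|,$$
so $\sum_sr_s^2\le3E+6F$. Choose a residue class of $s$ modulo $t$ on which $R^2=\sum r_s^2\le(3E+6F)/t$.

The pairs $e_s$ in this class are disjoint, so Lemmas 1 and 2 apply to their points $p_s$. Cauchy–Schwarz gives $\Sigma^2\le tE$. It also shows that the first and last chosen points are within $\sqrt{tE}$ of $x_{u_0}$ and $x_{u_\ell}$, respectively. Therefore $\|x_{u_0}-x_{u_\ell}\|\le3\sqrt{tE}+80R$, and squaring proves the lemma. ∎

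We now prove (b). Fix a simple path $\gamma$ from $i$ to $j$, a node $a\notin\{i,j\}$, and a node $b\ne a$. Define
$$E_a=\sum_{\substack{\{k,l\}\text{ edge of }\gamma\\ a\notin\{k,l\}}}\|v_{ka}-v_{la}\|^2,\qquad F_{ab}=\sum_{\substack{k\text{ node of }\gamma\\ k\notin\{a,b\}}}\|v_{ka}-v_{kb}\|^2 .$$
If $a$ lies on $\gamma$, with neighbors $a^-$ and $a^+$ there, put $I_a=\|v_{a^-a}-v_{a^+a}\|^2$. Otherwise put $I_a=0$.

Deleting $a$ and $b$ leaves at most three subpaths of $\gamma$, and Lemma 3 applies to each. To get from $v_{ia}$ to $v_{ja}$ we also need at most two steps at $b$, which are counted in $E_a$, and the jump over $a$. Hence
$$\|v_{ia}-v_{ja}\|^2\le C\big(tE_a+F_{ab}/t+I_a\big).\tag{4}$$

Average (4) over $b$ with probabilities $w_{ab}/\deg(a)$, and sum over $a$. The left side becomes $D_{ij}$. We bound the three terms on the right in turn.

- Directly from the definition, $\sum_aE_a\le\sum_{e\in\gamma}D_e$.
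- Passing through the point $v_{a^-a^+}$ gives $I_a\le2D_{aa^+}+2D_{a^-a}$. So $\sum_aI_a\le4\sum_{e\in\gamma}D_e$.
- Put $\mathcal E^k=\sum_{\{a,b\}\not\ni k}w_{ab}\|v_{ka}-v_{kb}\|^2$, so that $\sum_k\mathcal E^k=\mathcal E_G(v)$. If $\delta$ is the minimum degree of $G$, the averaged terms $F_{ab}$ sum to at most $(2/\delta)\sum_{k\in\gamma}\mathcal E^k$.

Thus
$$D_{ij}\le C\Big(t\sum_{e\in\gamma}D_e+\frac1{t\delta}\sum_{k\in\gamma}\mathcal E^k\Big).$$

Finally, sum over the flow. An edge $e$ carries at most $w_e$. The paths that contain a given node carry at most $\Delta(G)$, since each uses an edge at that node. We obtain
$$\mathcal E_H(v)\le C\big(t+\kappa(G)/t\big)\,\mathcal E_G(v).$$
Taking $t=\lceil\sqrt{\kappa(G)}\rceil+1$ completes the proof. ∎

### A.4 Proof of Corollary 1

Take the constant to be twice that of Theorem 1(b). Then $\mathcal E_{G^-}(v)\le\frac12\mathcal E_{G^+}(v)$ for every $K$-consistent $v$. Hence $\lambda_K(\Gamma)\ge\frac12\lambda_K(G^+)\ge\frac12\lambda(G^+)>0$, and Proposition 1(c) applies.

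For the second claim, suppose that $s$ edges are corrupted. We may assume $1\le s\le k/2$. Then $G^+$ has edge connectivity at least $k/2$, and $\kappa(G^+)\le2\kappa(G)$. By Menger's theorem, the ends of each corrupted edge are joined by $\lceil k/2\rceil$ edge-disjoint paths in $G^+$. Sending at most $1/s$ along each path routes $\frac k{2s}G^-$ in $G^+$. The first claim now applies if $c$ is small enough. ∎

### A.5 Proof of Proposition 3

Let $A_J$ and $A_K$ be the adjacency matrices of the Johnson and Kneser graphs. On their three common eigenspaces, $A_J$ has eigenvalues $2(n-2),\,n-4,\,-2$, and $A_K$ has eigenvalues $\binom{n-2}2,\,-(n-3),\,1$. Therefore
$$Y=I-\frac{A_J}{n-2}+\frac{2A_K}{(n-2)(n-3)}$$
has eigenvalues $0$, $0$ and $(n-1)/(n-3)$. It is feasible for (1) and has value $n(n-1)/(n-2)$. In contrast, a feasible matrix $Y'$ for the basic SDP has value $n-\mathbf 1^\top Y'\mathbf 1\le n$. ∎

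### A.6 Proof of Theorem 2

Suppose $H\le_4G$. Let $v$ be $JK$-consistent, define $d$ as in Section A.3, and write $\langle w,d\rangle=\sum_{i<j}w_{ij}d_{ij}$. By Proposition 1(a), we must show that $\langle h,d\rangle\le67\langle w,d\rangle$.

Let $\{a,b\}$ be a pair minimizing $d$, and put $\eta=d_{ab}$. We will use $y_ay_b$ as a substitute for the missing constant monomial.

Let $W$ be the total weight of $G$, so that $\eta W\le\langle w,d\rangle$. Since $c_H\le c_G$, every cut weighs at most as much in $H$ as in $G$. Averaging over cuts shows that $H$ has total weight at most $W$.

**Removing $a$ and $b$.** Let $r^2$ be the least value of $d$ on the pairs with exactly one node in $\{a,b\}$. Let $o\notin\{a,b\}$ be the other node of a minimizing pair. Let $\pi$ send $a$ and $b$ to $o$ and fix all other nodes, and put $d^\pi_{ij}=d_{\pi(i)\pi(j)}$.

Both $a$ and $b$ are within $2r$ of $o$ in the pseudometric $\sqrt d$. On pairs with exactly one node in $\{a,b\}$, we therefore have $d^\pi_{ij}\le9d_{ij}$ and $d_{ij}\le2d_{ij}^\pi+8r^2$. Also
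$$r^2h(\partial\{a,b\})\le r^2w(\partial\{a,b\})\le\langle w,d\rangle,\qquad h_{ab}\,\eta\le\langle w,d\rangle.$$
It follows that
$$\langle w,d^\pi\rangle\le9\langle w,d\rangle,\qquad\langle h,d\rangle\le2\langle h,d^\pi\rangle+9\langle w,d\rangle.\tag{5}$$

**Homogenizing the certificate.** Let $f$ be $c_G-c_H$ with $y_a$ and $y_b$ replaced by $y_o$. It is a sum of squares in the remaining variables. On the hypercube, $0\le f\le2W$, and the mean of $f$ is at most $W$.

Since $f$ is even, each square may be replaced by the squares of its even and odd parts. Multiplying each odd part by $y_o$ then gives
$$f=\sum_s(\alpha_s+q_s)^2,$$
where $\alpha_s\in\mathbb R$ and $q_s$ is a homogeneous multilinear quadratic that does not involve $y_a$ or $y_b$. From $f(\mathbf 1)=0$ we get $\alpha_s+q_s(\mathbf 1)=0$. Taking means gives $\sum_s\alpha_s^2\le W$.

Put $Q=2\sum_s\alpha_sq_s=\sum_{i<j}Q_{ij}y_iy_j$. Writing $q_s=(\alpha_s+q_s)-\alpha_s$ and using Cauchy–Schwarz gives $|Q|\le2\sqrt2W+2W\le5W$ on the hypercube. There we also have
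$$\sum_s(\alpha_sy_ay_b+q_s)^2=f-(1-y_ay_b)Q.\tag{6}$$

Define a linear functional on even multilinear polynomials of degree at most four by $\mathcal D[1]=0$ and $\mathcal D[y_U]=-d_U$ for $|U|\in\{2,4\}$. If $g=\sum_{|S|=2}g_Sy_S$ and $g(\mathbf 1)=0$, then
$$\mathcal D[g^2]=-\sum_{S,T}g_Sg_T\|v_S-v_T\|^2=2\Big\|\sum_Sg_Sv_S\Big\|^2\ge0 .$$

For $i\notin\{a,b\}$, put $z_i=v_{ia}-v_{ib}$. Then $\|z_i\|^2=\eta$. For distinct $i,j\notin\{a,b\}$,
$$\mathcal D[(1-y_ay_b)y_iy_j]=d_{abij}-d_{ij}=\langle z_i,z_j\rangle.$$
Applying $\mathcal D$ to (6) therefore gives
$$\langle h,d^\pi\rangle\le\langle w,d^\pi\rangle-\sum_{i<j}Q_{ij}\langle z_i,z_j\rangle.\tag{7}$$

**Bounding the error.** By multilinearity, $|Q|\le5W$ on $[-1,1]^n$. The symmetric bilinear form of $Q$ is $Q(\frac{x+x'}2)-Q(\frac{x-x'}2)$, so it is at most $10W$ in absolute value on sign vectors.

Grothendieck's inequality states that replacing signs by unit vectors increases the maximum of a real bilinear form by a factor less than $2$ (see Khot and Naor, 2012). The last sum in (7) thus has absolute value at most $20W\eta\le20\langle w,d\rangle$. With (5), this gives $\langle h,d^\pi\rangle\le29\langle w,d\rangle$, and then $\langle h,d\rangle\le67\langle w,d\rangle$.

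**The remaining claims.** Evaluate the quadratic form of $L_G^{(2)}-L_H^{(2)}+M$ at the vector $(y_S)_{|S|=2}$. For $y\in\{\pm1\}^n$, the result is $2(n-2)(c_G-c_H)(y)$. If the matrix is positive semidefinite, this is a sum of squares of quadratics. This proves the converse.

The eigenvalues in Section A.5 give $n\Pi\preceq L^{(2)}_{K_n}\preceq2n\Pi$. Applying the two implications to multiples of $K_n$ yields $\phi_4/67\le\lambda_{JK}\le2\phi_4$. ∎

### A.7 Proof of Theorem 3

Proposition 2 and Facts 1 and 2 give $\phi^2/(2\Delta)\le\lambda(G)=\lambda_J\le\lambda_K\le\lambda_{JK}$. Evaluating the definition of $\phi_4$ at an optimal cut gives $\phi_4\le2\phi$. So $\lambda_{JK}\le4\phi$ by Theorem 2.

Take $H$ from Fact 3. By Fact 2, $\lambda(L_H^{(2)})\ge c\,\phi/\sqrt{\log n}$. The two parts of Theorem 1 then give
$$\lambda_{JK}\ge \frac{c\,\phi}{\sqrt{\log n}},\qquad \lambda_K\ge \frac{c\,\phi}{\sqrt{\kappa\log n}}.$$
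Finally, single-node cuts show that every degree is at least $\phi$. Hence $\kappa\le\Delta/\phi$. ∎

### A.8 Proof of Theorem 4

The maximum degree is $2m$ and the minimum degree is $3$, so $\phi\le3$. Let $\ell(i)$ be the layer of $i\in A$, and let $\ell=0$ on $B$. Exactly $m^3$ edges meet $A$, and $\ell$ changes by one along each of them.

**Lower bounds.** Each node of $A$ sends one unit of flow to $B_0$ along a uniformly random descending path. By symmetry, the $m^2$ edges between two consecutive levels carry equal loads, and these total at most $m^2$. So the resulting demand graph $H'$ routes in the edges meeting $A$. It is bipartite between $A$ and $B_0$, and all its nodes have degree one.

Let $H$ be $H'$ plus the expander on $B$. Then $H$ routes in $G_m$. Translate $x\in\mathbb R^n$ to have mean zero on $B$. We have
$$\sum_{k\in B}x_k^2\le C\,x^\top L_Hx,\qquad\sum_{i\in A}x_i^2\le2x^\top L_{H'}x+2\sum_{k\in B}x_k^2 .$$
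Hence $\lambda(H)\ge c$. Theorem 1 and Fact 2 give $\lambda_{JK}\ge c$ and $\lambda_K\ge c/\sqrt m$. Theorem 3 then gives $\phi\ge c$ and $\lambda_J\ge c/m$.

**Upper bounds on $\lambda_{JK}$ and $\lambda_J$.** First, $\lambda_{JK}\le4\phi\le12$. Next, the vector $x_i=\ell(i)$ has $x^\top L_{G_m}x=m^3$ and
$$\sum_i(x_i-\bar x)^2\ge\frac{|B|}n\sum_{i\in A}\ell(i)^2\ge \frac{m^4}6.$$
So $\lambda_J=\lambda(G_m)\le6/m$.

**Upper bound on $\lambda_K$.** For $r=0,\dots,t-1$, let $\theta_r(i)$ be $\ell(i)/t-r$ truncated to $[0,1]$. Put $g_r(i)=\cos(\pi\theta_r(i))$. As $\ell(i)$ increases, the coordinates of $g(i)\in\mathbb R^t$ turn from $1$ to $-1$, one at a time.

Let $u_{ij}=(g_r(i)g_r(j))_r\in\mathbb R^t$. Give a pair $\{i,k\}$ with $i\in A$ and $k\in B$ the label $\tau(\{i,k\})=k$. Label every other pair by itself. Take orthonormal vectors $e_\tau$ orthogonal to $\mathbb R^t$, and set
$$v_S=u_S+\sqrt{t-\|u_S\|^2}\;e_{\tau(S)} .$$
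Every $v_S$ has squared norm $t$. Disjoint pairs have different labels, so for distinct indices
$$\langle v_{ij},v_{kl}\rangle=\sum_rg_r(i)g_r(j)g_r(k)g_r(l).$$
Thus $v$ is $K$-consistent. For $k\in B$ and any $i\ne k$,
$$v_{ik}=g(i)+|\sin(\pi\ell(i)/t)|\,e_k .$$
When $\ell(i)$ changes by one, this point moves through an angle $\pi/t$ on a unit circle.

We bound the terms $\|v_{ik}-v_{jk}\|^2$ of the energy by type.

| Edge $\{i,j\}$ | Node $k$ | Bound on each term | Bound on the total |
|---|---|---|---|
| inside $B$ | in $B$ | $0$ | $0$ |
| meets $A$ | in $B$ | $\pi^2/m$ | $\pi^2m^2\lvert B\rvert$ |
| inside $B$ | in $A$ | $2$ | $3m^2\lvert B\rvert$ |
| meets $A$ | in $A$ | $4t$ | $4tm^5\le m^2\lvert B\rvert$ |

So $\mathcal E_{G_m}(v)\le14m^2|B|$.

For the variance, use
$$\operatorname{Var}(v)=\binom n2^{-1}\sum_{\{S,T\}}\|v_S-v_T\|^2.$$
At least half of all pairs lie inside $B$, and each of them has the vector $(1,\dots,1)$. For $i\in A$ and $k\in B$, the squared distance from $v_{ik}$ to that vector is at least $4\lfloor\ell(i)/t\rfloor$. Therefore
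$$\operatorname{Var}(v)\ge\frac12|B|\,m\sum_{s=1}^m4\lfloor s/t\rfloor\ge\frac12|B|\,m^2t .$$
Proposition 1(b) gives $\lambda_K\le28/t=28/\sqrt m$. ∎

### A.9 Proof of Proposition 4

Put $\varepsilon=2p_0$, and assume $\varepsilon\le1/8$. The graph has $O(k^5)$ nodes. By Chernoff's bound, the following hold with probability tending to one:

- At least one and at most $\varepsilon k$ rungs are corrupted.
- Every node has at most $\varepsilon k$ corrupted edges to each adjacent layer.

**Failure.** Let the $q$-th rung be corrupted. Put $x=\max\{0,1-|s-qk^3|/k^3\}$ on layer $s$ of the first rail, and $x=0$ on the second rail. The other rungs contribute nothing, so
$$x^\top L_\Gamma x\le2k^3\cdot k^2\cdot k^{-6}-1<0$$
for $k\ge3$. Thus $\lambda_J(\Gamma)\le\lambda(\Gamma)<0$, and the ground truth is optimal for neither relaxation.

**Success.** The ends of a corrupted rail edge are joined by at least $(1-3\varepsilon)k^2\ge k^2/2$ paths of three correct edges within the same two layers. Spread one unit of flow evenly over these paths. A correct edge occurs in each of the three positions of such a path at most $\varepsilon k^2$ times. Its load is therefore at most $6\varepsilon$.

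It follows that a whole rail can be routed through its correct edges with load at most $1+6\varepsilon\le2$. A rail is $k$-edge-connected, so its correct part has edge connectivity at least $k/2$.

Split one unit for each corrupted rung evenly among the correct rungs. Within each rail, spread each portion over $\lceil k/2\rceil$ edge-disjoint correct paths. This adds load at most $2\varepsilon$ to any edge.

Hence $G^-/(8\varepsilon)$ routes in $G^+$. The graph $G^+$ is connected and has $\kappa(G^+)\le3$. For sufficiently small $p_0$, Corollary 1 gives exact recovery. ∎
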